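# Validity of Heavy-Tailed Combination Tests for Many Tail-Dependent p-Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The harmonic mean p-value and related heavy-tailed combination tests are often applied to very large collections of dependent p-values. Gui, Mao, Wang and Wang proved that these tests are valid as the level $\alpha\to0$ when the tail index satisfies $\gamma\le1$, the copula is multivariate regularly varying, and the number $n$ of p-values is fixed. They left open both non-asymptotic bounds and growing $n$. We prove a non-asymptotic type-I error bound that uses the copula only through the sizes of weighted Bonferroni tests. For $\gamma<1$ the bound does not involve $n$. For $\gamma=1$, over the copulas that approach their tail limit at a given concave rate $\varphi$, the test is uniformly asymptotically valid if and only if $h\varphi(h\alpha)\to0$, where $h=1+\log n$. A rate $s^\rho$ thus allows exactly $\log n=o(\alpha^{-\rho/(1+\rho)})$. At $\gamma=1$ the remainder in the bound has optimal order. Finally, independence is least favourable among extreme value copulas, which gives a test that is valid over that class at every level and in every dimension.

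## 1 Introduction

### 1.1 Background

A heavy-tailed combination test turns each p-value into a heavy-tailed score and rejects the global null when the total score is large. The harmonic mean p-value (Wilson, 2019) and the Cauchy combination test (Liu and Xie, 2020) are the best-known examples. Under arbitrary dependence the harmonic mean needs a correction of order $\log n$ (Vovk and Wang, 2020). Under asymptotic independence it needs none as $\alpha\to0$ (Fang et al., 2023), but it is then asymptotically equivalent to Bonferroni's test (Gui et al., 2025a).

Gui et al. (2025b) treated asymptotic dependence, where the tests do improve on Bonferroni. Their main theorem assumes a fixed multivariate regularly varying (MRV) copula. It shows that the type-I error divided by $\alpha$ has a limit $q(\gamma)$, which is non-decreasing in $\gamma$ and satisfies $q(1)=1$. Chakraborty et al. (2025) obtained the calibration at $\gamma=1$ independently, and the underlying limit formula goes back to Barbe et al. (2006). Gui et al. (2025b) ask for general non-asymptotic bounds, and conjecture that their theory persists when $n$ grows slowly.

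Several results bear on these questions. Yang and Xue (2026) allow $n$ to diverge, under a pairwise condition that excludes asymptotic dependence. Ota (2026) studies growing $n$ at a fixed level for equicorrelated Gaussian statistics. The closest work is Liu (2026), which derives second-order expansions at $\gamma=1$ under additional structure. Its appendix also treats growing dimension under a uniform form of MRV, and arbitrary dimension for common-factor families. Its half-space error bound assumes that the tail approximation is accurate on the rejection region itself, and it notes that rates on rectangles do not supply the boundary control that this approach needs.

Rectangles, however, are what the definition of an MRV copula controls. Does accuracy on rectangles alone bound the type-I error? If so, how many p-values can be combined?

### 1.2 Our contributions

Theorem 4.1 answers the first question. It bounds the type-I error at finite $\alpha$ and $n$, with no density, parametric form or tail independence assumed. The bound is dimension-free for $\gamma<1$. For $\gamma=1$ the dimension enters only through the entropy of the weights. Fixing the copula and letting $\alpha\to0$ recovers the theorem of Gui et al. (2025b) throughout the valid range $\gamma\le1$.

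Theorem 4.3 answers the second question with a necessary and sufficient condition. The conjectured extension holds, and a polynomial rate in the MRV limit allows $n$ to be exponentially large in a power of $1/\alpha$. Theorem 4.4 shows that the remainder in Theorem 4.1 cannot be improved at $\gamma=1$. For extreme value copulas, which realize every possible MRV limit, Theorem 4.6 gives a calibration with no remainder at all.

The main step is to write the Laplace transform of the statistic as an average of Bonferroni sizes and to control that average uniformly in $n$. The inversion uses classical tools: Karamata's polynomial method in the quantitative form of Freud (1951), and at $\gamma=1$ a differencing of the transform as in de Haan (1976). The oscillating density in Theorem 4.4 follows the usual counterexamples of Tauberian remainder theory (Korevaar, 2004).

### 1.3 Notations

We write $|\mathbf u|$ for the $L_1$ norm, $\|\mathbf u\|_p$ for the $L_p$ norm, $u^*=\max_iu_i$, and $\vee$ for the componentwise maximum. The unit vectors are $\mathbf e_i$. A CDF $F$ has survival function $\overline F$ and quantile function $Q_F$, where $Q_F(0)$ is the left endpoint of its support. All probabilities are computed under the global null, with $P_1,\dots,P_n$ standard uniform. *The copula* is the distribution of $(1-P_1,\dots,1-P_n)$.

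## 2 Heavy-tailed combination test

Take weights $w_i>0$ with $\sum_iw_i=1$, and put
$$h=1+\sum_{i=1}^nw_i\log(1/w_i)\in[1,\,1+\log n].$$
Let $\mathscr R^*_{-\gamma}$ consist of the continuous CDFs that are strictly increasing on a support $[x_F,\infty)$ with $x_F$ finite, and whose survival function is regularly varying with index $-\gamma$.

**Definition 2.1** (Gui et al., 2025b). For $F\in\mathscr R^*_{-\gamma}$, the combined p-value is
$$P^F_{\rm comb}=\min\Big\{1,\ n^{1-\gamma}\,\overline F\Big(\frac1n\sum_{i=1}^nQ_F\Big(\Big(1-\frac{P_i}{nw_i}\Big)^+\Big)\Big)\Big\}.$$

We say that $F$ has a *power tail* if $x^\gamma\overline F(x)$ has a finite positive limit. The Pareto, truncated Cauchy, truncated $t$ and inverse Gamma distributions all have power tails.

We first work with the following statistic and its scaled type-I error:
$$T_\gamma=\Big\{\sum_{i=1}^n(w_i/P_i)^{1/\gamma}\Big\}^\gamma,\qquad r_\gamma(\alpha)=\frac{\mathbb P(T_\gamma\ge1/\alpha)}{\alpha}.$$
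For equal weights and Pareto $F$, we have $P^F_{\rm comb}=\min(1,1/T_\gamma)$. For any weights, $1/T_1$ is the weighted harmonic mean p-value.

## 3 Approximate homogeneity of a copula

### 3.1 Definition of the homogeneity defect

For $\mathbf u\in[0,\infty)^n$, the tail dependence function is
$$D(\mathbf u)=\mathbb P(P_i\le u_i\text{ for some }i).$$
This is the size of a weighted Bonferroni test of nominal level $|\mathbf u|$. Its scaled size is $B(\mathbf u)=D(\mathbf u)/|\mathbf u|$. The union bound gives
$$0\le D(\mathbf u)-\min(u^*,1)\le|\mathbf u|-u^*,\qquad |D(\mathbf u)-D(\mathbf v)|\le|\mathbf u-\mathbf v|. \tag{1}$$

**Definition 3.1.** The *homogeneity defect* of a copula is
$$\delta(s)=\sup\{|B(\mathbf u)-B(\lambda\mathbf u)|:\ 0<|\mathbf u|\le s,\ 1/2\le\lambda\le1\}.$$

The copula is MRV if $D(s\mathbf u)/s\to\ell(\mathbf u)$ for every $\mathbf u$ as $s\downarrow0$. In that case $\ell(\mathbf u)=\int\max_i(u_i\theta_i)\,H(\mathrm d\boldsymbol\theta)$, where the spectral measure $H$ lives on the unit simplex and satisfies $\int\theta_i\,\mathrm dH=1$ (see Gui et al., 2025b, Section 3). Define the *MRV remainder*
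$$\varepsilon(s)=\sup_{0<|\mathbf u|\le s}\frac{|D(\mathbf u)-\ell(\mathbf u)|}{|\mathbf u|}.$$
By the Lipschitz bound in (1), the convergence to $\ell$ is uniform on the simplex. Since $\ell$ is homogeneous, every MRV copula satisfies
$$\delta(s)\le2\varepsilon(s)\to0\qquad(s\downarrow0). \tag{2}$$

### 3.2 Examples

In common tail-dependent models, $\varepsilon$ has a bound that does not involve $n$. Section S1 contains the verifications.

**Example 3.1** (Extreme value copulas). These are the copulas $\exp\{-\ell(-\log v_1,\dots,-\log v_n)\}$. All of them satisfy $\varepsilon(s)\le s$ for $s\le1/2$.

**Example 3.2** (Multivariate $t$ and Clayton models). One-sided or two-sided p-values from a multivariate $t_\nu$ vector satisfy $\varepsilon(s)\le L_\nu s^{2/\nu}$, whatever the correlation matrix. The survival Clayton copula with parameter $\theta$ satisfies $\varepsilon(s)\le L_\theta s^\theta$.

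**Example 3.3** (Mixtures). Both $D$ and $\ell$ are linear in the copula. A finite mixture with proportions $\pi_k$ therefore has $\varepsilon\le\sum_k\pi_k\varepsilon_k$.

### 3.3 Connection between Bonferroni tests and the combination statistic

Let $E_1,\dots,E_n$ be independent standard exponential variables, independent of the p-values, and put $V_i=w_iE_i^{-\gamma}$.

**Proposition 3.1.** *For every copula and every $s>0$,*
$$\Lambda(s):=\mathbb E\big[1-\exp\{-(sT_\gamma)^{1/\gamma}\}\big]=\mathbb E\,D(s\mathbf V).$$

For $\gamma<1$ we have $\mathbb E|\mathbf V|=\Gamma(1-\gamma)$ in every dimension. Hence
$$q_\gamma(\alpha):=\frac{\mathbb E\,D(\alpha\mathbf V)}{\alpha\,\Gamma(1-\gamma)}\le1. \tag{3}$$
We set $q_1(\alpha)=1$. We also write $h_\gamma=1$ for $\gamma<1$ and $h_1=h$.

## 4 Combination test in arbitrary dimension

### 4.1 Non-asymptotic validity

**Theorem 4.1.** *For each $\gamma\in(0,1]$ there are constants $C_\gamma$ and $M_\gamma>1$, depending only on $\gamma$, with the following property. Take any $n$, any weights, any copula and any $\alpha\in(0,1)$. If $M\ge M_\gamma$ satisfies*
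$$h_\gamma\,\delta(Mh_\gamma\alpha)\le1/M, \tag{4}$$
*then*
$$|r_\gamma(\alpha)-q_\gamma(\alpha)|\le\frac{C_\gamma}{\log M}.$$
*In particular, the type-I error is at most $\alpha(1+C_\gamma/\log M)$.*

The theorem carries over to other transformations.

**Corollary 4.2.** *Fix $\gamma\in(0,1]$ and $F\in\mathscr R^*_{-\gamma}$. Let $n$, the weights and the copula vary as $\alpha\downarrow0$, in such a way that $h_\gamma\delta(Mh_\gamma\alpha)\to0$ for every fixed $M$. If $F$ has a power tail, or if $n$ is bounded, then*
$$\mathbb P(P^F_{\rm comb}\le\alpha)/\alpha=q_\gamma(\alpha)+o(1).$$
*Under the same condition with $\gamma=1$, the original Cauchy combination test has type-I error at most $\alpha+o(\alpha)$.*

For fixed weights and a fixed MRV copula, the condition holds by (2). For $\gamma<1$ we have $\mathbb E\max_ia_iE_i^{-\gamma}=\Gamma(1-\gamma)\|\mathbf a\|_{1/\gamma}$, so dominated convergence gives
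$$q_\gamma(\alpha)\to\frac{\mathbb E\,\ell(\mathbf V)}{\Gamma(1-\gamma)}=\int\Big\{\sum_i(w_i\theta_i)^{1/\gamma}\Big\}^\gamma H(\mathrm d\boldsymbol\theta).$$
This is the formula for $q(\gamma)$ from which the theorem of Gui et al. (2025b) is read off.

### 4.2 Sharp limits on the dimension and the remainder

Let $\varphi:(0,\infty)\to(0,\infty)$ be concave and non-decreasing, with $\varphi(0+)=0$. Let $\mathcal C_n(\varphi)$ be the class of $n$-dimensional MRV copulas with $\varepsilon(s)\le\varphi(s)$ for $s\le1$.

**Theorem 4.3.** *Take equal weights and any dimensions $n=n(\alpha)$, so that $h=1+\log n$.*

*(i) For $\gamma<1$, we always have $\limsup_{\alpha\downarrow0}\sup_{\mathcal C_n(\varphi)}r_\gamma(\alpha)\le1$.*

*(ii) For $\gamma=1$, we have $\limsup_{\alpha\downarrow0}\sup_{\mathcal C_n(\varphi)}r_1(\alpha)\le1$ if and only if*
$$h\,\varphi(h\alpha)\to0. \tag{5}$$
*In that case $r_1(\alpha)\to1$ uniformly over $\mathcal C_n(\varphi)$.*

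*Both statements also hold for $P^F_{\rm comb}$ when $F\in\mathscr R^*_{-\gamma}$ has a power tail.*

For $\varphi(s)=Ls^\rho$ with $0<\rho\le1$, condition (5) reads
$$\log n=o\big(\alpha^{-\rho/(1+\rho)}\big).$$
On the other hand, no growth of $n$ is slow enough for every $\varphi$. Given any $n(\alpha)\to\infty$, choose $\alpha_k\downarrow0$ at which $h\ge2^k$. Then (5) fails for $\varphi(s)=\sum_k2^{-k}\min(1,s/\alpha_k)$.

**Theorem 4.4.** *For arbitrarily large $M$ there are a dimension $n$, an MRV copula and a level $\alpha$ such that, with equal weights and $\gamma=1$, condition (4) holds and*
$$r_1(\alpha)\ge1+\frac1{16\log M}.$$

In this example $\varepsilon(\sqrt\alpha)=O(\sqrt\alpha)$, yet the harmonic mean test has relative error of order $1/\log(1/\alpha)$. The logarithm in Theorem 4.1 is therefore a real cost of passing from rectangles to sums.

### 4.3 Comparison with the Bonferroni test

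Gui et al. (2025b) show that a test with $\gamma<1$ is asymptotically exact only under asymptotic independence. The next result is a version of this that does not involve $n$.

**Proposition 4.5.** *For every copula, $r_\gamma(\alpha)$ is non-decreasing in $\gamma$ and is at least $B(\alpha\mathbf w)$. For $\gamma<1$,*
$$1-q_\gamma(\alpha)\ge\frac{(1-e^{-1})^2}{\Gamma(1-\gamma)}\,\{1-B(\alpha\mathbf w)\}.$$

Under the condition of Corollary 4.2, it follows that for $\gamma<1$ we have $r_\gamma(\alpha)\to1$ exactly when the scaled size of the Bonferroni test tends to one.

### 4.4 Exact validity under extreme value copulas

Write $H\le_{\rm cx}H'$ if $\int\phi\,\mathrm dH\le\int\phi\,\mathrm dH'$ for every continuous convex $\phi$ on the simplex. Gui et al. (2025b, Section S3) show that this order is inherited by the limiting type-I errors. For extreme value copulas it is inherited at every level.

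**Theorem 4.6.** *Let $\gamma\in(0,1]$, and consider two extreme value copulas with spectral measures $H\le_{\rm cx}H'$. For all $n$, all weights and all $t$,*
$$\mathbb P_H(T_\gamma>t)\le\mathbb P_{H'}(T_\gamma>t)\le\mathbb P_{\rm indep}(T_\gamma>t).$$

Calibration by the exact independence distribution is advocated by Liu et al. (2025). Theorem 4.6 shows that the harmonic mean test calibrated in this way has size at most $\alpha$, for every $\alpha$ and $n$, under every extreme value copula and every mixture of them.

## 5 Discussion

The choices $\gamma<1$ and $\gamma=1$ are both asymptotically valid in fixed dimension, but they separate when $n$ grows. Over $\mathcal C_n(\varphi)$ the first needs no restriction on $n$, while the second needs exactly (5).

The results have some limits. Condition (5) is sharp for the class, and a particular family may allow larger $n$. For example, we do not recover the arbitrary-dimension results of Liu (2026) for common-factor models at $\gamma=1$. The constants in Theorem 4.1 are not intended for numerical calibration, and we have shown that its rate is optimal only for $\gamma=1$. We have not studied power in growing dimension, or the range $\gamma>1$, where the tests are invalid in general.

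---

# Supplementary Information

## S1 Theoretical results in the examples

**Example 3.1.** Let $|\mathbf u|\le1/2$ and $\tilde u_i=-\log(1-u_i)\in[u_i,u_i+u_i^2]$. Then $D(\mathbf u)=1-e^{-\ell(\tilde{\mathbf u})}$. The function $\ell$ is monotone, is 1-Lipschitz, and satisfies $\ell(\mathbf u)\le|\mathbf u|$. Therefore
$$\ell(\mathbf u)-|\mathbf u|^2/2\le D(\mathbf u)\le\ell(\mathbf u)+|\mathbf u|^2.$$

**Example 3.2.** Both models have the form $P_i=\overline G(RZ_i)$. Here $R>0$ is independent of $\mathbf Z$, the $Z_i$ share a marginal law with all moments finite, and $G$ is the continuous CDF of $RZ_1$. Moreover, for some $a,b>0$,
$$|\mathbb P(R\ge x)-ax^{-\nu}|\le bx^{-\nu-\kappa}\qquad(x>0).$$
For the $t$ model, $R=(\nu/\chi^2_\nu)^{1/2}$, $\kappa=2$, and $Z_i$ is a standard normal variable or its absolute value. For the Clayton model, $1/R$ is Gamma with shape $\nu=1/\theta$, $\kappa=1$, and the $Z_i$ are independent standard exponentials. In both cases the displayed bound follows from using $1-y\le e^{-y}\le1$ in the Gamma density.

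Let $m=\mathbb E(Z_1^+)^\nu$. Omit coordinates with $u_i=0$, and for small $u_i>0$ choose $x_i$ with $\overline G(x_i)=u_i$. Put $\xi_i=\mathbb P(RZ_i\ge x_i\mid\mathbf Z)$. Given $\mathbf Z$, the events $\{RZ_i\ge x_i\}$ are nested, so $D(\mathbf u)=\mathbb E\max_i\xi_i$. We have
$$\mathbb E|\xi_i-ax_i^{-\nu}(Z_i^+)^\nu|=O(x_i^{-\nu-\kappa}),\qquad u_i=\mathbb E\xi_i=amx_i^{-\nu}+O(x_i^{-\nu-\kappa}).$$
Hence $\mathbb E|\xi_i-u_i(Z_i^+)^\nu/m|=O(u_i^{1+\kappa/\nu})$. With $\ell(\mathbf u)=\mathbb E\max_iu_i(Z_i^+)^\nu/m$, summing over $i$ gives
$$|D(\mathbf u)-\ell(\mathbf u)|=O(|\mathbf u|^{1+\kappa/\nu}).$$
The constants depend only on the laws of $R$ and $Z_1$. Since $\varepsilon\le1$, the bound extends from small $s$ to all $s$.

## S2 Proofs of theoretical results

Below, $C$ and $c$ denote positive constants that depend at most on $\gamma$.

### S2.1 Proof of Proposition 3.1

Given the p-values, the events $\{P_i>sV_i\}=\{E_i>(sw_i/P_i)^{1/\gamma}\}$ are independent. Their intersection therefore has conditional probability $\exp\{-(sT_\gamma)^{1/\gamma}\}$. Given $\mathbf V$, the same intersection has probability $1-D(s\mathbf V)$. Taking expectations proves the identity. ∎

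### S2.2 Two lemmas for Theorem 4.1

**Lemma S1.** *Assume (4) with $M\ge400$, and let $k$ be real with $1\le k\le\sqrt M/2$. Then*
$$\big|\Lambda(k\alpha)-k\Lambda(\alpha)+\mathbb 1_{\{\gamma=1\}}\,\alpha k\log k\big|\le Ck^2\alpha M^{-c}.$$

*Proof.* One can pass from $k\mathbf u$ to $\mathbf u$ in $\lceil\log_2k\rceil\le k$ steps, each multiplying by a factor in $[1/2,1]$. Hence
$$|D(k\mathbf u)-kD(\mathbf u)|=k|\mathbf u|\,|B(k\mathbf u)-B(\mathbf u)|\le k^2|\mathbf u|\,\delta(k|\mathbf u|). \tag{S1}$$
Put $\Delta=D(k\alpha\mathbf V)-kD(\alpha\mathbf V)$, so that $\mathbb E\Delta=\Lambda(k\alpha)-k\Lambda(\alpha)$.

*Case $\gamma<1$.* If $|\mathbf V|\le\sqrt M$, then (S1) and (4) give $|\Delta|\le k^2\alpha|\mathbf V|/M$. Otherwise we use $|\Delta|\le k\alpha|\mathbf V|$. Fix $b\in(1,1/\gamma)$. By Jensen's inequality,
$$\mathbb E|\mathbf V|^b\le\sum_iw_i\,\mathbb EE_i^{-b\gamma}=\Gamma(1-b\gamma).$$
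Therefore
$$\mathbb E|\Delta|\le k^2\alpha\,\Gamma(1-\gamma)/M+k\alpha\,\Gamma(1-b\gamma)M^{-(b-1)/2},$$
which proves this case.

*Case $\gamma=1$.* Now $|\mathbf V|$ has infinite mean, and we separate the contribution of its largest coordinate. Since $\delta(2)\ge B(\mathbf e_1)-B(2\mathbf e_1)=1/2$, condition (4) forces $Mh\alpha<2$. Put
$$\Delta^*=\min(k\alpha V^*,1)-k\min(\alpha V^*,1).$$
We have $\mathbb P(V^*>x)=1-e^{-1/x}$, which is within $1/(2x^2)$ of $1/x$. Consequently
$$\mathbb E\Delta^*=-k\alpha\int_{1/(k\alpha)}^{1/\alpha}(1-e^{-1/x})\,\mathrm dx,\qquad|\mathbb E\Delta^*+\alpha k\log k|\le\frac{k^2\alpha^2}2\le\frac{k^2\alpha}M. \tag{S2}$$

Let $x_0=h\sqrt M/2$, so that $x_0\ge10h$. If $|\mathbf V|\le2x_0$, then $k\alpha|\mathbf V|\le Mh\alpha/2<1$. On this event $\Delta^*=0$, while (S1) and (4) give $|\Delta|\le k^2\alpha/\sqrt M$. On the complement, (1) gives $|\Delta-\Delta^*|\le k\alpha(|\mathbf V|-V^*)$. In view of (S2), it remains to prove that
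$$\mathbb E\big[|\mathbf V|-V^*;\ |\mathbf V|>2x_0\big]\le CM^{-1/4}. \tag{S3}$$

Since $\mathbb P(V_i>y)\le w_i/y$, for $x\ge1$ we have
$$\mathbb E\min(V_i,x)\le w_i\{1+\log(x/w_i)\},\qquad\mathbb E\min(V_i,x)^2\le2w_ix. \tag{S4}$$
Thus $\sum_i\min(V_i,x)$ has mean at most $h+\log x$ and variance at most $2x$. This sum is at least $x$ whenever $|\mathbf V|>x$. For $x\ge10h$ we have $h+\log x\le x/2$, so Chebyshev's inequality gives
$$\mathbb P(|\mathbf V|>x)\le8/x\qquad(x\ge10h). \tag{S5}$$

Put $S_i=|\mathbf V|-V_i$, which is independent of $V_i$. If $V_i$ is not the largest coordinate, then $V_i\le S_i$ and $S_i\ge|\mathbf V|/2$. The left side of (S3) is therefore at most $\sum_i\mathbb E[\min(V_i,S_i);\,S_i>x_0]$. Condition on $S_i$, apply (S4), and then use $S_i\le|\mathbf V|$. This bounds the sum by
$$\mathbb E\big[h+\log|\mathbf V|;\ |\mathbf V|>x_0\big]=(h+\log x_0)\,\mathbb P(|\mathbf V|>x_0)+\int_{x_0}^\infty\frac{\mathbb P(|\mathbf V|>x)}x\,\mathrm dx.$$
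By (S5) and $1+\log h\le h$, this is at most
$$\frac{8(h+1+\log x_0)}{x_0}\le\frac{32+8\log M}{\sqrt M},$$
which proves (S3). ∎

The next lemma is the classical polynomial step, arranged so that the approximants vanish to second order at zero. It uses the following theorem of Freud (1955); see also Korevaar (2004, Chapter VII).

> If $g$ has bounded variation on $[0,1]$, then for every integer $K\ge1$ there are polynomials $p_-\le g\le p_+$ on $[0,1]$, of degree at most $K$, with $\int_0^1(p_+-p_-)\le C_g/K$. The constant $C_g$ depends only on $g$.

Write $I(\psi)=\int_0^\infty\psi(x)\,\gamma x^{-\gamma-1}\,\mathrm dx$.

**Lemma S2.** *There is an absolute constant $A\ge2$ such that, for every integer $K\ge1$, there are functions $\psi_\pm(x)=\sum_{j=1}^{K+3}a_j^\pm(1-e^{-jx})$ on $(0,\infty)$ with*
$$\psi_-\le\mathbb 1_{[1,\infty)}\le\psi_+,\qquad\sum_jja_j^\pm=0,\qquad\sum_j|a_j^\pm|\le A^K,\qquad|I(\psi_\pm)-1|\le C/K.$$

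*Proof.* Let $g(z)=(2-z)/(1-z)^2$ on $[0,1/e]$ and $g(z)=-1/z$ on $(1/e,1]$. Then $g$ has bounded variation, and
$$(1-z)^2\{1+zg(z)\}=\mathbb 1_{\{z\le1/e\}}.$$
Take $p_\pm$ from Freud's theorem and set
$$\psi_\pm(x)=(1-z)^2\{1+zp_\pm(z)\},\qquad z=e^{-x}.$$
These functions bracket the indicator. The double zero at $z=1$ gives both the stated form and the identity $\sum_jja_j^\pm=0$.

Since $(1-e^{-x})^2\le\min(1,x^2)\le x^{1+\gamma}$, we have
$$I(\psi_+)-I(\psi_-)\le\int_0^1(p_+-p_-)\,\mathrm dz\le C/K.$$
Together with $I(\mathbb 1_{[1,\infty)})=1$, this gives the bound on $I(\psi_\pm)$.

To bound the coefficients, expand $p_\pm$ in the shifted Legendre polynomials
$$L_m(z)=\sum_{j=0}^m(-1)^j\binom mj\binom{m+j}jz^j.$$
The coefficient of $L_m$ is $(2m+1)\int_0^1p_\pm L_m$. This is $O(m+1)$, because $|L_m|\le1$ on $[0,1]$ and $\int_0^1|p_\pm|$ is bounded. The absolute values of the coefficients of $L_m$ sum to at most $8^m$. Hence $\sum_j|a_j^\pm|=O(K^28^K)$. ∎

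### S2.3 Proof of Theorem 4.1

Put $Y=(\alpha T_\gamma)^{1/\gamma}$. Then
$$\alpha r_\gamma(\alpha)=\mathbb P(Y\ge1),\qquad\mathbb E(1-e^{-jY})=\Lambda(j^\gamma\alpha).$$
Let $\psi=\sum_ja_j(1-e^{-jx})$ be either function from Lemma S2, with $K+3\le\sqrt M/2$. Then $\mathbb E\psi(Y)=\sum_ja_j\Lambda(j^\gamma\alpha)$.

If $\gamma<1$, then $I(1-e^{-jx})=j^\gamma\Gamma(1-\gamma)$, so
$$\sum_ja_jj^\gamma\Lambda(\alpha)=\alpha q_\gamma(\alpha)I(\psi).$$
If $\gamma=1$, then integration by parts, the identity $\sum_jja_j=0$ and Frullani's integral give
$$I(\psi)=\int_0^\infty\sum_jja_j\frac{e^{-jx}-e^{-x}}x\,\mathrm dx=-\sum_ja_jj\log j.$$
Hence
$$\sum_ja_j\{j\Lambda(\alpha)-\alpha j\log j\}=\alpha I(\psi).$$

In both cases, Lemma S1 with $k=j^\gamma$ yields
$$|\mathbb E\psi(Y)-\alpha q_\gamma(\alpha)I(\psi)|\le C\alpha A^K(K+3)^2M^{-c}.$$
Since $\mathbb E\psi_-(Y)\le\mathbb P(Y\ge1)\le\mathbb E\psi_+(Y)$ and $0\le q_\gamma\le1$, we obtain
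$$|r_\gamma(\alpha)-q_\gamma(\alpha)|\le C/K+CA^K(K+3)^2M^{-c}.$$
Take $K=\lfloor c\log M/(2\log A)\rfloor$. For $M$ above a threshold depending only on $\gamma$, this choice is admissible and the right side is at most $C_\gamma/\log M$. ∎

### S2.4 Proof of Corollary 4.2

Put $p=1/\gamma$, $t=n/\alpha$, $x_i=\alpha w_i/P_i$ and $J(y)=Q_F((1-1/y)^+)$. The function $J$ is non-decreasing, bounded below, and regularly varying with index $p$. We have $\sum_ix_i^p=(\alpha T_\gamma)^p$, and $P^F_{\rm comb}\le\alpha$ is equivalent to
$$\sum_iJ(tx_i)\ge nJ(tn^{-\gamma}). \tag{S6}$$
We claim that for each fixed $\eta\in(0,1)$ and all small $\alpha$,
$$\Big\{T_\gamma\ge\frac1{(1-\eta)\alpha}\Big\}\subseteq\{P^F_{\rm comb}\le\alpha\}\subseteq\Big\{T_\gamma\ge\frac1{(1+\eta)\alpha}\Big\}. \tag{S7}$$

Suppose first that $x^\gamma\overline F(x)\to a\in(0,\infty)$. For every $\zeta>0$ there is then a $b$ such that $|a^{-p}J(y)-y^p|\le\zeta y^p+b$ for all $y>0$. Divide (S6) by $(at)^p$, and note that $nt^{-p}\le\alpha$. The left side is within $\zeta\sum_ix_i^p+b\alpha$ of $\sum_ix_i^p$. The right side is within $\zeta+b\alpha$ of $1$. This proves (S7), uniformly in $n$.

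Suppose instead that $n$ is bounded, and divide (S6) by $J(t)$. The right side tends to $1$. By the properties of $J$, the convergence $J(tx)/J(t)\to x^p$ is uniform on $(0,2]$. So the left side is $\sum_ix_i^p+o(1)$ when all $x_i\le2$. When some $x_i>2$, both the left side and $\sum_ix_i^p$ are at least $2-o(1)$. This again gives (S7).

For every fixed large $M$, Theorem 4.1 eventually applies at both levels $(1\pm\eta)\alpha$. Also, $s\mapsto sq_\gamma(s)$ is 1-Lipschitz, by (1) and (3). Hence (S7) gives
$$\limsup_{\alpha\downarrow0}\big|\mathbb P(P^F_{\rm comb}\le\alpha)/\alpha-q_\gamma(\alpha)\big|\le\eta+2C_\gamma/\log M.$$
Let $M\to\infty$ and $\eta\downarrow0$.

The Cauchy test rejects when $\sum_iw_i\cot(\pi P_i)\ge\cot(\pi\alpha)$. Since $\cot x\le1/x$ on $(0,\pi)$, rejection implies $T_1\ge\pi\cot(\pi\alpha)\sim1/\alpha$. The second inclusion in (S7) therefore holds for this test too. ∎

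### S2.5 Proof of Theorem 4.3

*Sufficiency.* For $\gamma<1$ and fixed $M$, we have $\delta(M\alpha)\le2\varphi(M\alpha)\to0$ uniformly over the class. For $\gamma=1$, condition (5) implies $h\alpha\to0$. Concavity then gives, for small $\alpha$,
$$h\delta(Mh\alpha)\le2Mh\varphi(h\alpha)\to0.$$
In both cases, apply Theorem 4.1 and Corollary 4.2.

*Necessity.* Suppose that $h\varphi(h\alpha)\ge c_0>0$ along a sequence $\alpha\downarrow0$. Then $h\to\infty$ along this sequence. Put
$$a=\min(1,h\alpha/2),\qquad\tau=\min\{1,\varphi(a)\},$$
and let $U,U_1,\dots,U_n$ be independent uniforms. Consider the following mixture.

- With probability $1-\tau$, set $P_i=U$ for all $i$.
- With probability $\tau$, set $P_i=aU_i$ for all $i$ if $U\le a$, and $P_i=U$ for all $i$ otherwise.

Both components have uniform marginals. For $|\mathbf u|\le a$, the tail dependence function of the second component is $D_a(\mathbf u)=a\{1-\prod_i(1-u_i/a)\}$. It follows that
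$$0\le|\mathbf u|-D_a(\mathbf u)\le|\mathbf u|\min(1,|\mathbf u|/a)\qquad\text{for all }\mathbf u.$$
The mixture is thus MRV with $\ell(\mathbf u)=(1-\tau)u^*+\tau|\mathbf u|$. For $s\le1$, concavity and monotonicity of $\varphi$ give
$$\varepsilon(s)\le\varphi(a)\min(1,s/a)\le\varphi(s).$$
So the mixture belongs to $\mathcal C_n(\varphi)$.

The average of the variables $\min(1/U_i,n)$ has mean $h$ and variance at most $2$. Since $a/\alpha\le h/2$, Chebyshev's inequality gives, eventually,
$$\mathbb P\Big(\frac1n\sum_i\frac1{U_i}\ge\frac a\alpha\Big)\ge1-\frac8{h^2}\ge\frac12.$$
Also $a/\alpha\to\infty$. Hence, eventually,
$$r_1(\alpha)\ge1-\tau+\frac{\tau a}{2\alpha}\ge1+\frac{\tau a}{4\alpha}.$$
If $a=1$ or $\tau=1$, then $\tau\ge\min\{1,\varphi(1)\}$, so $\tau a/\alpha\to\infty$ along such terms. Otherwise $\tau a/\alpha=(h/2)\varphi(h\alpha/2)\ge c_0/4$. Therefore $r_1(\alpha)\ge1+c_0/16$ eventually.

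For $F$ with a power tail, use the same construction at level $(1-\eta)\alpha$ with $\eta\le1/2$. By concavity, $c_0/2$ can replace $c_0$. By (S7), the scaled type-I error is then eventually at least $(1-\eta)(1+c_0/32)$, which exceeds $1$ for small $\eta$. ∎

### S2.6 Proof of Theorem 4.4

Let $K$ be a large integer, and put
$$n=K^4,\qquad M=e^{K/4},\qquad\zeta=e^{-K/2},\qquad z=1+1/K+\mathrm iK.$$
All constants in this proof are absolute. Choose $\alpha\in[e^{-K-1},e^{-K}]$ so that $\alpha^z/z$ is real and positive. This is possible once $K\ge2\pi$.

*Construction.* Let $U$ have density $1+\operatorname{Re}x^{z-1}$ on $(0,1/2]$, with its remaining mass spread uniformly on $(1/2,1]$. The density lies in $[0,2]$, so the CDF $F_U$ is 2-Lipschitz. Moreover,
$$F_U(x)=x+\operatorname{Re}(x^z/z)+O(x^2)\qquad(x>0),$$
and the error term vanishes for $x\le1/2$.

Let $W_i=E_i^{-1/3}/\Gamma(2/3)$, where the $E_i$ are independent standard exponentials, independent of $U$. The $W_i$ have mean $1$ and finite variance. Let $G(y)=\mathbb EF_U(yW_1)$ be the CDF of $U/W_1$, which is continuous and strictly increasing on $(0,\infty)$. Set $P_i=G(U/W_i)$, so that each $P_i$ is uniform.

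*The defect.* Stirling's formula in vertical strips gives
$$|\mathbb EW_1^z|\le|\Gamma(1-z/3)|=O(K^{1/6}e^{-\pi K/6})=O(\zeta).$$
Therefore
$$G(y)=y\{1+O(\zeta y^{1/K}+y)\}\qquad(0<y\le1). \tag{S8}$$
Since $\max_iy_iW_i$ has the same law as $\|\mathbf y\|_3W_1$, we have
$$D(\mathbf u)=G(\|\mathbf y\|_3),\qquad y_i=G^{-1}(u_i).$$
By (S8), $G(y)\sim y$ as $y\downarrow0$. The copula is thus MRV with $\ell(\mathbf u)=\|\mathbf u\|_3$.

If $|\mathbf u|\le\zeta$, then $y_i\le2\zeta$, because $G(2\zeta)>\zeta$. Applying (S8) gives $y_i=u_i\{1+O(\zeta)\}$, and applying it again gives $D(\mathbf u)=\|\mathbf u\|_3\{1+O(\zeta)\}$. Hence $\delta(\zeta)\le2\varepsilon(\zeta)=O(\zeta)$. As $h=1+4\log K$, for large $K$ we have $Mh\alpha\le\zeta$ and $h\delta(\zeta)\le1/M$. So (4) holds.

*The type-I error.* By (S8), there is a $C\ge1$ such that
$$1/G(y)\ge(1-C\zeta)/y-C\qquad(y>0).$$
For $y>1$ this holds because the right side is negative. With $\overline W=n^{-1}\sum_iW_i$, it follows that $T_1\ge(1-C\zeta)\overline W/U-C$. The test therefore rejects whenever $U\le\alpha'\overline W$, where
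$$\alpha'=\alpha\,\frac{1-C\zeta}{1+C\alpha}=\alpha\{1+O(\zeta)\}.$$
Using the Lipschitz bound for $F_U$ and $\mathbb E|\overline W-1|=O(n^{-1/2})$, we obtain
$$r_1(\alpha)\ge\frac{\mathbb EF_U(\alpha'\overline W)}\alpha\ge\frac{F_U(\alpha)}\alpha-O(\zeta+n^{-1/2})=1+\frac{\alpha^{1/K}}{|z|}-O(K^{-2}).$$
Finally, $\alpha^{1/K}\to e^{-1}$ and $|z|\sim K$. For large $K$ the right side is therefore at least $1+1/(4K)=1+1/(16\log M)$. ∎

### S2.7 Proof of Proposition 4.5

The statistic $T_\gamma$ is non-decreasing in $\gamma$ and is at least $\max_iw_i/P_i$. This proves the first statement.

Let $N(\mathbf u)=\#\{i:P_i\le u_i\}$. Then
$$|\mathbf u|-D(\mathbf u)\ge\mathbb E\{N(\mathbf u)-1\}^+,$$
with equality if $u^*\le1$. Condition on the p-values, and suppose that $P_i\le\alpha w_i$ holds exactly for the indices $i_1,\dots,i_m$, with $m\ge1$. Put $\xi_j=\mathbb 1_{\{E_{i_j}\le1\}}$. Then $N(\alpha\mathbf V)\ge\sum_j\xi_j$, so
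$$\{N(\alpha\mathbf V)-1\}^+\ge\xi_1(\xi_2+\dots+\xi_m).$$
The right side has conditional mean $(1-e^{-1})^2(m-1)$. Hence
$$\alpha\,\Gamma(1-\gamma)\{1-q_\gamma(\alpha)\}=\mathbb E\{|\alpha\mathbf V|-D(\alpha\mathbf V)\}\ge(1-e^{-1})^2\{\alpha-D(\alpha\mathbf w)\}.\qquad∎$$

### S2.8 Proof of Theorem 4.6

Put $Y_i=-1/\log(1-P_i)$, so that $\mathbb P(\mathbf Y\le\mathbf y)=\exp\{-\ell(1/\mathbf y)\}$, with reciprocals taken componentwise. Then $1/P_i=g(Y_i)$, where $g(y)=1/(1-e^{-1/y})$. With $x=1/(2y)$ we have
$$g'(y)=(x/\sinh x)^2,$$
which is positive and increasing in $y$. Therefore $T_\gamma=f(\mathbf Y)$, where $f(\mathbf y)=\|(w_ig(y_i))_i\|_{1/\gamma}$ is continuous, convex and coordinatewise non-decreasing.

We approximate $\mathbf Y$ by a finite maximum, and then replace its terms one at a time as in Lindeberg's method. Take independent $\boldsymbol\Theta_k\sim H/n$ and independent uniforms $U_k$, and set
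$$\mathbf Y^{(m)}=\frac nm\Big\{(1,\dots,1)\vee\frac{\boldsymbol\Theta_1}{U_1}\vee\dots\vee\frac{\boldsymbol\Theta_m}{U_m}\Big\}.$$
If every $y_i\ge n/m$, then $\mathbb P(\mathbf Y^{(m)}\le\mathbf y)=\{1-\ell(1/\mathbf y)/m\}^m$. So $\mathbf Y^{(m)}$ converges in distribution to $\mathbf Y$.

Fix $k$ and condition on all the other pairs. Then
$$\mathbf Y^{(m)}=\mathbf x\vee\frac{n\boldsymbol\Theta_k}{mU_k}$$
for some $\mathbf x$ with every $x_i\ge n/m$. If $f(\mathbf x)>t$, then $f(\mathbf Y^{(m)})>t$ whatever the law of $\boldsymbol\Theta_k$. Otherwise the set
$$\mathcal A=\{\mathbf y\ge\mathbf 0:f(\mathbf x\vee\mathbf y)\le t\}$$
is closed, convex and downward closed, and it contains $[0,n/m]^n$. Its gauge $\rho(\boldsymbol\theta)=\inf\{s>0:\boldsymbol\theta/s\in\mathcal A\}$ is sublinear, monotone and at most $(m/n)\theta^*$. In particular, $\rho$ is convex and continuous.

We have $f(\mathbf Y^{(m)})>t$ exactly when $U_k<(n/m)\rho(\boldsymbol\Theta_k)$, and this threshold is at most $1$. The conditional probability of the event is therefore
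$$\frac1m\int\rho\,\mathrm dH\le\frac1m\int\rho\,\mathrm dH'.$$
Thus replacing the law of $\boldsymbol\Theta_k$ by $H'/n$ cannot decrease $\mathbb P\{f(\mathbf Y^{(m)})>t\}$. Do this for $k=1,\dots,m$, and let $m\to\infty$. Stochastic order is preserved under weak limits, which proves the first inequality of the theorem.

For convex $\phi$,
$$\int\phi\,\mathrm dH'\le\int\sum_i\theta_i\phi(\mathbf e_i)\,\mathrm dH'=\sum_i\phi(\mathbf e_i).$$
The independence copula is the extreme value copula whose spectral measure has unit mass at each $\mathbf e_i$. That measure therefore dominates $H'$ in convex order, and the second inequality follows from the first. ∎
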